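\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\regret}{\mathit{regret}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}\medskip}

\title{Implementing Voting Rules by\\ Iterated Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pass proposed applying iterated regret minimization to mechanism design outside auctions. We develop the resulting theory for voting with $m\ge3$ alternatives, strict preferences, pure strategies, no prior over types, and finite mechanisms that use neither money nor lotteries. We identify an ordinal condition, the absence of \emph{inner manipulations}, that is necessary for a voting rule to be implementable, and is also sufficient under a strengthened form of no veto power. Several standard rules need no special mechanism. With enough voters, only the sincere ballot survives under the Borda count, every other strictly decreasing scoring rule, and the Condorcet-consistent maximin rule, whatever a voter's utilities are. These rules take $m-2$ rounds of deletion, and no mechanism implements them in fewer. Instant runoff with at least 20 voters cannot be implemented at all.
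\end{abstract}

\section{Introduction}

The usual way to ask that a voting rule elicit honest ballots is to require that honesty be a dominant strategy. By the Gibbard--Satterthwaite theorem \cite{Gib,Sat}, the only such rules with three or more possible winners are dictatorships. But a profitable lie is typically tailored to the other ballots. What should we expect of a voter who knows nothing about them?

Consider the Borda count with four alternatives and many voters. One voter has utilities $10,4,3,0$ for $a,b,c,d$. Following Halpern and Pass \cite{HP}, she discards every ballot that does not minimize her worst-case regret, and then repeats the calculation with the ballots that are left. Unless she puts $a$ first and $d$ last, it may happen that $d$ wins when she could have elected $a$, for a regret of $10$. The ballots $abcd$ and $acbd$ both have regret $7$. So one round of deletion does not make her honest.

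Now she compares just these two ballots. If she casts $acbd$, then $c$ may win when $abcd$ would have elected $a$, for a regret of $7$. If she casts $abcd$, the worst case is that $b$ wins when $acbd$ would have elected $a$, for a regret of $6$. Only the sincere ballot survives the second round.

Under instant runoff, matters are quite different. A sincere ballot can elect the voter's worst alternative when a lie would have elected her best. No ballot has larger regret than that, so the sincere ballot is never singled out. As we shall see, no redesign of the ballot can repair this.

Halpern and Pass used regret minimization to design auctions, and listed mechanism design beyond auctions among their open issues. We take up the basic question of which voting rules their solution concept can implement. Throughout, there are $m\ge3$ alternatives, preferences are strict, strategies are pure, mechanisms are finite and deterministic, and voters have no prior over one another's types. There are three main results.
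\begin{enumerate}
\item \emph{A characterization.} Roughly, a lie that changes the winner from $y$ to a preferred alternative $x$ is \emph{inner} if it rearranges only the part of the ranking between $x$ and $y$. A rule with an inner manipulation cannot be implemented by any mechanism. A rule without one can be, provided that it satisfies a strengthened form of no veto power. This is a counterpart of Maskin's theorem \cite{Mas} for Nash equilibrium.
\item \emph{Sincere voting under standard rules.} With enough voters, the sincere ballot is the only survivor under every strictly decreasing scoring rule and under the maximin rule. A similar argument shows that deferred acceptance, with complete lists and sides of equal size, is truthful for both sides of a matching market.
\item \emph{The exact depth of reasoning.} These voting rules are implemented in $m-2$ rounds, and no mechanism implements them in fewer. In particular, for $m\ge4$, regret minimization without iteration cannot implement them.
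\end{enumerate}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:char}, \ref{sec:sincere}, and~\ref{sec:rounds} present the three results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:disc} raises some open issues. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ voters and a set $X$ of $m\ge3$ alternatives. A \emph{ballot} $P$ is a ranking of $X$; we write $P(1)$ for its first alternative and $P(m)$ for its last. Let $\B$ be the set of ballots, and let $[P]_{k,l}$ be the set of ballots that agree with $P$ in the first $k$ and the last $l$ positions. A \emph{voting rule} is a function $f:\B^n\to X$. A \emph{type} is an injective utility function $u:X\to\mathbb{R}$, and $P_u$ is the ranking that it induces. Every type is possible for every voter. The \emph{gain} of an ordered pair $(x,y)$ for $u$ is $u(x)-u(y)$.

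A \emph{mechanism} consists of finite message sets $A_1,\dots,A_n$ and an outcome function $g:A_1\times\dots\times A_n\to X$. We define the set $S_i^r(u)$ of messages that type $u$ of voter $i$ retains after $r$ rounds. Let $S_i^0(u)=A_i$, and let $S^r_{-i}=\prod_{j\ne i}\bigcup_v S_j^r(v)$, where $v$ ranges over all types. For $a\in S_i^r(u)$, put
\[
\regret^r_{i,u}(a)=\max_{\vec a_{-i}\in S^r_{-i}}\ \max_{a'\in S_i^r(u)}\big[u(g(a',\vec a_{-i}))-u(g(a,\vec a_{-i}))\big].
\]
Then $S_i^{r+1}(u)$ consists of the messages in $S_i^r(u)$ of least regret. The set $S_i^\infty(u)=\bigcap_r S_i^r(u)$ is nonempty, and we call its elements \emph{final} for $u$. Both maxima are over shrinking sets, so the regret of a message never increases from one round to the next.

This is the pure-strategy deletion process of \cite{HP}, applied to the strategic game in which each type of each voter is a player and one further, indifferent, player selects the active types. (Deletion depends on a type only through the ordering of its gains, so finitely many types suffice.) For Bayesian games, Halpern and Pass average over the other players' types using a prior. We have no prior, and take the worst case. The two definitions agree in the first round but may differ afterwards.

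For $x\ne y$, we say that $a$ is \emph{exposed} to $(x,y)$ if $g(a,\vec a_{-i})=y$ and $g(a',\vec a_{-i})=x$ for some $\vec a_{-i}\in S^r_{-i}$ and $a'\in S_i^r(u)$. The regret of $a$ is the largest gain of a pair to which it is exposed, or $0$ if no such gain is positive.

\begin{definition}
A mechanism \emph{implements $f$ in $r$ rounds} if $g(\vec a)=f(P_{u_1},\dots,P_{u_n})$ whenever $a_i\in S_i^r(u_i)$ for all $i$. It \emph{implements} $f$ if this holds for $r=\infty$. The rule $f$ is \emph{truthful in $r$ rounds} if, in the mechanism with $A_i=\B$ and $g=f$, we have $S_i^r(u)=\{P_u\}$ for all $i$ and $u$.
\end{definition}

All the specific rules that we discuss break ties by a fixed order on $X$. The \emph{margin} $\mu(x,y)$ is the number of ballots with $x$ above $y$ minus the number with $y$ above $x$. Given one voter's ballot, the other ballots can be chosen to produce any antisymmetric table of margins with the parity of $n$, once $n$ is large relative to the table. This is McGarvey's construction \cite{McG}: the two ballots $(x,y,z_1,\dots,z_{m-2})$ and $(z_{m-2},\dots,z_1,x,y)$ add $2$ to $\mu(x,y)$ and affect no other pair, while a ballot and its reverse cancel.

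\section{Characterizing the Implementable Rules}\label{sec:char}

Regret attends only to the largest loss that is still possible. Suppose that a lie can gain a voter an amount $\rho$. As long as the lie is available, honesty has regret at least $\rho$, and stakes below $\rho$ play no part in her choice. So the lie must be eliminated using stakes above $\rho$. For some utility functions, the only such stakes are those of pairs that enclose, in her ranking, the two alternatives involved in the manipulation. This suggests the following definition.

\subsection{Inner Manipulations}

For a ballot $P$ and positions $p<q$, let $H(P,p,q)$ be the set of ballots that agree with $P$ at both endpoints of every interval of positions strictly containing $[p,q]$. Explicitly,
\[
H(P,p,q)=
\begin{cases}
\B & \text{if $p=1$ and $q=m$,}\\
[P]_{1,\,m-q} & \text{if $p=1$ and $q<m$,}\\
[P]_{p-1,\,1} & \text{if $p>1$ and $q=m$,}\\
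[P]_{p,\,m-q+1} & \text{if $p>1$ and $q<m$.}
\end{cases}
\]

\begin{definition}
The rule $f$ has an \emph{inner manipulation} if there are a voter $i$, ballots $\vec P_{-i}$ for the others, a ballot $P$, positions $p<q$, and $Q\in H(P,p,q)$ such that
\[
f(P,\vec P_{-i})=P(q)\qquad\text{and}\qquad f(Q,\vec P_{-i})=P(p).
\]
\end{definition}

When $m=3$, an inner manipulation is simply a lie that replaces the voter's worst alternative by her best.

\begin{theorem}\label{thm:nec}
If $f$ has an inner manipulation, then no mechanism implements $f$.
\end{theorem}

\begin{proof}
Take an inner manipulation as in the definition, and suppose that a mechanism implements $f$. Choose $w_1>\dots>w_m$ with
\[
w_s=1+\tfrac{p-s}{3m}\ \ (s\le p),\qquad w_s\in(\tfrac13,\tfrac23)\ \ (p<s<q),\qquad w_s=\tfrac{q-s}{3m}\ \ (s\ge q).
\]
Then $w_p-w_q=1$, and $w_s-w_{s'}>1$ exactly when $[s,s']$ strictly contains $[p,q]$. Define types by $u(P(s))=u'(Q(s))=w_s$. Since $Q\in H(P,p,q)$, the pairs with gain above $1$ are the same for $u$ and $u'$, and have the same gains. Hence, whenever $S_i^r(u)=S_i^r(u')$,
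\begin{equation}\label{eq:trunc}
\max(1,\regret^r_{i,u})=\max(1,\regret^r_{i,u'}).
\end{equation}

Let $a$ be final for $u$, let $a'$ be final for $u'$, and let $\vec a_{-i}$ be final for types with rankings $\vec P_{-i}$. Then $g(a,\vec a_{-i})=P(q)$ and $g(a',\vec a_{-i})=P(p)$. So, while $u$ retains $a'$, the regret of $a$ is at least $1$. Since $u$ never deletes $a$, the least regret for $u$ is then also at least $1$.

As long as the least regret for $u$ exceeds $1$, (\ref{eq:trunc}) shows that the two types retain the same messages, so $u$ retains $a'$. Suppose that there is a first round in which it equals $1$. By (\ref{eq:trunc}), the least regret for $u'$ is at most $1$ in that round. So $a'$ has regret at most $1$ for $u'$, and therefore for $u$. Its regret for $u$ never rises again, so $u$ retains it in this and every later round.

Thus $a'$ is final for $u$. Implementation requires $g(a',\vec a_{-i})=P(q)$, a contradiction.
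\end{proof}

\subsection{The Converse}

As with Nash implementation, sufficiency needs a condition that limits the power of very small groups.

\begin{definition}
The rule $f$ has \emph{no small veto} if the following holds for all $x,y\in X$, not necessarily distinct: whenever all but at most three voters rank $y$ above every alternative outside $\{x,y\}$, the winner is $x$ or $y$.
\end{definition}

For $x=y$, this says that an alternative ranked first by all but three voters wins. Plurality has no small veto for $n\ge10$, since $x$ or $y$ then gets more than three votes. So does the Borda count for $n>3m$, since $y$ leads each alternative outside $\{x,y\}$ by at least $(n-3)-3(m-1)$ points.

\begin{theorem}\label{thm:char}
A rule with no small veto is implementable if and only if it has no inner manipulation. In that case, it can be implemented in $m-2$ rounds.
\end{theorem}

Here is the idea. If there are no inner manipulations, a ranking can be elicited from the outside in. The first round settles its two ends, and each later round settles at least one more position. For this to work, a voter must face enough contingencies in which a misplaced alternative would cost her, and $f$ itself may not supply them. We therefore let the other voters send \emph{challenges} that test her ballot.

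The difficulty is that the outcome is public, so a challenge also affects its sender. Challenges must not disturb the elicitation of the sender's own ranking. They must remain possible until the last round, and they must all disappear in the end. We arrange this by making a challenge count as undecided between its sender's second and third choices. A voter who cares mostly about her first choice settles these two positions last, and so keeps challenges for exactly as long as they are needed.

\subsection{Examples}

\begin{example}[Instant runoff]
This rule repeatedly eliminates the alternative with the fewest first places. Let $n\ge20$, and choose an integer $h$ with $n/4<h\le(n-2)/3$. Take alternatives $a,b,c$ such that $b$ is eliminated in a tie with $c$. Let $h$ ballots begin $b,c,a$, and let $h$ begin $c,a,b$. The other $n-2h$ voters rank $a$ first, and one of them ranks $c$ last. All other alternatives are eliminated first. Then $b$ is eliminated and $c$ wins. If that one voter instead ranks $b$ first, then $c$ is eliminated and $a$ wins. She has replaced her worst alternative by her best, so no mechanism implements instant runoff.
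\end{example}

\begin{example}[Kemeny's rule]
This rule elects the top of a ranking that maximizes the sum of $\mu(x,y)$ over the pairs with $x$ above $y$. Let $m\ge4$ and let $n$ be large. Take a voter whose ranking begins $a,b,c$ and ends with $d$. Let these four alternatives beat all the others, and let
\[
\mu(d,b)=\mu(a,c)\ \gg\ \mu(b,a)=\mu(c,d)\ \gg\ |\mu(d,a)|+|\mu(b,c)|+2.
\]
An optimal ranking reverses just one of the two lighter edges of the cycle $d,b,a,c$. So it begins $d,b,a,c$ or $a,c,d,b$, and the first is better exactly when $\mu(d,a)+\mu(b,c)>0$. Make this sum $0$ if ties favor $d$ over $a$, and $2$ otherwise. By exchanging $b$ and $c$, the voter changes the winner from $d$ to $a$. So this rule is not implementable either.
\end{example}

\begin{example}[A side condition is needed]\label{ex:second}
Let $f$ elect the second choice of voter 1. Since $H(P,1,2)=\{P\}$, it has no inner manipulation. Suppose that a mechanism implements it, and let $a_1$ be final for a type of voter 1 with second choice $z$.

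We claim that $a_1$ yields $z$ against all messages. If not, choose $\vec a_{-1}$ with $g(a_1,\vec a_{-1})=y\ne z$ so that the set $J$ of voters whose messages are final for no type is as small as possible. Clearly $J\neq\emptyset$. For $j\in J$, take a type $u_j$ that ranks $y$ first and $z$ last, and a message $b_j$ that is final for it. By minimality, replacing $a_j$ by $b_j$ yields $z$. So, as long as none of these types has deleted anything, each $b_j$ has the largest regret possible. Since $b_j$ survives, $u_j$ again deletes nothing. By induction $a_j$ is final for $u_j$, a contradiction.

Thus voter 1 can force any alternative, and each of her types has a message of regret $0$. Its final messages force its second choice, and so are deleted in the first round. Hence $f$ is not implementable.
\end{example}

\section{Sincere Voting under Standard Rules}\label{sec:sincere}

In a large electorate, close races can do the work of challenges.

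\begin{definition}
The rule $f$ is \emph{responsive} if, for every voter, every ballot $Q$, every $y$ that is not last in $Q$, and every $x\ne y$, there are ballots for the others at which $Q$ elects $y$, and moving $y$ down one place in $Q$ elects $x$.

It is \emph{pairwise monotone} if, whenever a change in one ballot changes the winner from $y$ to $x\ne y$, either $x$ has overtaken some alternative on that ballot or some alternative has overtaken $y$.

It is \emph{neutral} if it commutes with permutations of $X$.
\end{definition}

\begin{theorem}\label{thm:direct}
Let $f$ be responsive. If $f$ is pairwise monotone, or if $f$ is neutral and has no inner manipulation, then $f$ is truthful in $m-2$ rounds.
\end{theorem}

With Theorem~\ref{thm:nec}, this gives a revelation principle: a neutral, responsive rule that is implemented by some mechanism is itself truthful.

A \emph{scoring rule} awards $s_p$ points for position $p$ and elects the alternative with the highest total. The \emph{maximin rule} elects the $x$ that maximizes $\min_{y\ne x}\mu(x,y)$. \emph{Copeland's rule}, for odd $n$, elects the alternative that wins the most pairwise contests. The last two elect a Condorcet winner whenever there is one.

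\begin{proposition}\label{prop:rules}
For all sufficiently large $n$, the following rules are responsive and pairwise monotone, and hence truthful in $m-2$ rounds: (a) any given scoring rule with $s_1>\dots>s_m$; (b) the maximin rule; (c) Copeland's rule, if $m\ge5$ and $n$ is odd.
\end{proposition}

The same reasoning applies outside voting. Consider $m$ men and $m$ women, each with an injective utility function over partners, who submit complete rankings of the other side. The definitions of Section~\ref{sec:prelim} carry over. In general, no stable mechanism makes honesty dominant for both sides \cite{Roth}.

\begin{proposition}\label{prop:da}
In this market, the men-proposing deferred acceptance algorithm \cite{GS} is truthful in $m-1$ rounds for both men and women.
\end{proposition}

\section{The Number of Rounds}\label{sec:rounds}

One might hope that a well-designed message space would shorten the reasoning. It cannot. Call a type $u$ with ranking $P$ \emph{steep} if
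\[
u(P(1))-u(P(2))>u(P(2))-u(P(m)).
\]
For a steep type, each pair $(P(1),y)$ with $y\ne P(1)$ has a larger gain than every pair that does not begin with $P(1)$.

\begin{theorem}\label{thm:rounds}
No mechanism implements a responsive rule in fewer than $m-2$ rounds.
\end{theorem}

\begin{proof}
Fix a mechanism that implements the rule, a voter $i$, and a steep type $u$ with ranking $P$. For each ballot $Q$, define $u_Q$ by $u_Q(Q(s))=u(P(s))$. We claim that, for $0\le r\le m-3$, the set $S_i^r(u_Q)$ is the same for all $Q\in[P]_{1,r}$.

This is clear for $r=0$. Suppose that it holds for some $r\le m-4$, with common set $S$, and let $Q\in[P]_{1,r+1}$. Obtain $Q'\in[P]_{1,r}$ by moving $y=Q(m-r-1)$ down one place. The final messages of $u_Q$ and of $u_{Q'}$ lie in $S$. By responsiveness and implementation, a final message of $u_Q$ is exposed to $(P(1),y)$. So the least regret for $u_Q$ is at least
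\[
\theta=u(P(1))-u(P(m-r-1)).
\]
The pairs with gain above $\theta$ are $(P(1),P(s))$ for $s\ge m-r$. Neither these pairs nor their gains depend on $Q\in[P]_{1,r+1}$. Hence all these types assign the same regret to each message in $S$, which proves the claim.

Now let $P^*$ be $P$ with its second and third entries exchanged. A final message of $u_{P^*}$ lies in $S_i^{m-3}(u)$. By responsiveness, $P$ and $P^*$ elect different alternatives against some ballots of the others. So the rule is not implemented in $m-3$ or fewer rounds.
\end{proof}

\section{Related Work}\label{sec:related}

The solution concept is that of Halpern and Pass \cite{HP}, whose results on mechanism design concern auctions and use only the first round of deletion. The idea of repeatedly minimizing regret against a shrinking set of one's own strategies appears earlier in decision theory \cite{Mil}. Hyafil and Boutilier \cite{HB} take worst-case regret over other agents' types, as we do, but within an equilibrium notion. Renou and Schlag \cite{RS} study implementation in minimax regret equilibrium, which involves no iterated deletion.

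The closest work is that of Emery and Wilson \cite{EW}, who were the first to apply iterated regret minimization to voting games. They study scoring rules, prove results showing that the process is biased toward sincere voting, and simulate its effect on welfare. That insight is theirs, and we claim no priority for any part of Proposition~\ref{prop:rules}(a) that their results cover. The use of a single round of minimax regret in voting goes back to Ferejohn and Fiorina \cite{FF} and Merrill \cite{Mer}. We know of no earlier counterpart to Theorems~\ref{thm:nec}, \ref{thm:char}, and~\ref{thm:rounds}, which concern arbitrary mechanisms.

The form of Theorem~\ref{thm:char} follows Maskin \cite{Mas}, as does the general device of adding messages that matter only away from the intended play. Barber\`a and Dutta \cite{BD82} characterize the rules that are truthful under protective behavior, a lexicographic form of the maximin criterion. They also obtain a protective analogue of Proposition~\ref{prop:da} \cite{BD95}.

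Other work weakens strategy-proofness directly. Conitzer, Walsh, and Xia \cite{CWX} show that, for a voter with no information, the sincere ballot is undominated under the Borda count and under Condorcet-consistent rules. This does not exclude insincere ballots, whereas our notion of truthfulness excludes all of them. Arribillaga, Bonifacio, and Fernandez \cite{ABF} study ``regret-free'' rules, under which honesty is undominated even after the winner is observed. Despite the name, that notion is quite different from ours: they show that the Borda, maximin (Simpson), and Copeland rules all fail it.

\section{Discussion}\label{sec:disc}

The Gibbard--Satterthwaite theorem treats the Borda count and instant runoff alike, since both can be manipulated. Iterated regret minimization separates them, and among rules with no small veto it does so by a single ordinal condition. It also gives the depth of iteration an exact role: for the rules of Proposition~\ref{prop:rules}, each additional alternative costs one more round. Several issues remain.

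\begin{itemize}
\item Example~\ref{ex:second} shows that Theorem~\ref{thm:char} needs some side condition. We do not know whether ordinary no veto power would suffice.
\item Our voters consider every type of every other voter possible. With polls or a prior, close races may be ruled out or weighted unequally in later rounds, and our proofs do not apply.
\item We have not treated indifferences, mixed strategies, lotteries, or transfers. The proof of Theorem~\ref{thm:nec} relies on every regret being the difference between the utilities of two alternatives, which fails once there is randomization or money.
\end{itemize}

\appendix
\section{Proofs}

We begin with a lemma that describes one round of deletion. Each remaining result is then restated and proved.

\subsection{One Round of Deletion}

A \emph{stage} is either $\B$, the \emph{initial} stage, or a set $[P]_{k,l}$ with $k,l\ge1$ and $k+l\le m-2$, a \emph{later} stage. In a later stage, the positions $k+1,\dots,m-l$ are \emph{free}. Let $Q$ be a ballot in a stage $C$.
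\begin{itemize}
\item In the initial stage, the \emph{required} pairs of $Q$ are all pairs of distinct alternatives other than $(Q(1),Q(m))$.
\item In a later stage, the required pairs of $Q$ are $(Q(1),Q(q))$ for $k<q<m-l$ and $(Q(p),Q(m))$ for $k+1<p\le m-l$.
\item In a later stage, $(p,q)$ is a \emph{corner} if either $2\le p\le k+1$ and $q=m-l$, or $p=k+1$ and $m-l\le q\le m-1$. We then call $(Q(p),Q(q))$ a \emph{corner pair} of $Q$.
\end{itemize}

\begin{lemma}\label{lem:peel}
Let $C$ be a stage, and let $u$ be a type with ranking $P\in C$. For each $Q\in C$, let $E(Q)$ be a set of pairs of distinct alternatives. Suppose that:
\begin{enumerate}
\item[(E1)] if $p<q$ and $C\subseteq H(Q,p,q)$, then $(Q(p),Q(q))\notin E(Q)$;
\item[(E2)] $E(Q)$ contains the required pairs of $Q$;
\item[(E3)] if $C$ is a later stage with at least three free positions and $(p,q)$ is a corner, then whether $(Q(p),Q(q))\in E(Q)$ does not depend on $Q\in C$.
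\end{enumerate}
Let $\rho(Q)$ be the largest gain in $E(Q)$, and let $C'$ be the set of ballots in $C$ that minimize $\rho$. Then:
\begin{enumerate}
\item[(a)] If $C=\B$, then $C'=[P]_{1,1}$. Otherwise, $C'$ is $[P]_{k,l+1}$, $[P]_{k+1,l}$, or $[P]_{k+1,l+1}$, and it is $[P]_{k,l+1}$ if $u$ is steep.
\item[(b)] $\rho(Q)$ is positive and is attained by a required or corner pair of $Q$. If there are just two free positions and $Q\ne P$, it is attained by a required pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_s=u(P(s))$. In the initial stage, $E(Q)$ consists exactly of the required pairs. So $\rho(Q)=\max(u_1-u_{m-1},u_2-u_m)$ for $Q\in[P]_{1,1}$, and $\rho(Q)=u_1-u_m$ otherwise.

Consider a later stage. Let $T$, $U$, and $L$ be the sets of alternatives in the first $k$, the free, and the last $l$ positions. Let $\alpha=P(k+1)$ and $\beta=P(m-l)$ be the best and worst elements of $U$. By (E1), $E(Q)$ contains no pair in $T\times L$, and contains neither $(P(1),Q(m-l))$ nor $(Q(k+1),P(m))$.

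First look at pairs in $T\times U$. If $Q(m-l)\ne\beta$, then $(P(1),\beta)$ is required, so the largest gain among these pairs in $E(Q)$ is $\lambda=u_1-u_{m-l}$. If $Q(m-l)=\beta$, it is attained either by the required pair $(P(1),P(m-l-1))$ or by a corner pair $(P(p),\beta)$ with $2\le p\le k$. Call it $\lambda'$. Then
\[
u_1-u_{m-l-1}\le\lambda'<\lambda.
\]
The number $\lambda'$ is the same for all $Q$ with $Q(m-l)=\beta$. This follows from (E3), unless there are two free positions, when $P$ is the only such ballot.

Symmetrically, the largest gain in $E(Q)\cap(U\times L)$ is $\kappa=u_{k+1}-u_m$ if $Q(k+1)\ne\alpha$. Otherwise it is a constant $\kappa'$ with $u_{k+2}-u_m\le\kappa'<\kappa$.

Any other pair in $E(Q)$ with positive gain lies in $T\times T$, $U\times U$, or $L\times L$. Its gain is at most $\max(u_1-u_{m-l-1},u_{k+2}-u_m)$, unless it is $(\alpha,\beta)$. The gain of $(\alpha,\beta)$ is less than both $\lambda$ and $\kappa$. So it matters only when $\alpha$ and $\beta$ are both correctly placed, and then it is a corner pair, present for all such $Q$ or for none. Let $\gamma$ be its gain if it is present, and $0$ if not. We have shown that
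\[
\rho(Q)=
\begin{cases}
\max(\lambda,\kappa)&\text{if $Q$ misplaces both $\alpha$ and $\beta$,}\\
\max(\lambda',\kappa)&\text{if $Q$ misplaces $\alpha$ but not $\beta$,}\\
\max(\lambda,\kappa')&\text{if $Q$ misplaces $\beta$ but not $\alpha$,}\\
\max(\lambda',\kappa',\gamma)&\text{if $Q$ misplaces neither.}
\end{cases}
\]
This gives (b). The fourth value is the least, and it is strictly less than the first. It equals the second exactly when $\lambda'\ge\kappa$, and the third exactly when $\kappa'\ge\lambda$. These two inequalities cannot both hold. So $C'$ is $[P]_{k,l+1}$ if $\lambda'\ge\kappa$, is $[P]_{k+1,l}$ if $\kappa'\ge\lambda$, and is $[P]_{k+1,l+1}$ otherwise. For a steep type, $\lambda'\ge u_1-u_2>\kappa$.
\end{proof}

\subsection{The Characterization}

\restate{Theorem~\ref{thm:char}}{A rule with no small veto is implementable if and only if it has no inner manipulation. In that case, it can be implemented in $m-2$ rounds.}

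Necessity is Theorem~\ref{thm:nec}. For the rest of this subsection, $f$ has no small veto and no inner manipulation. For a ballot $Q$, let $Q^*$ be $Q$ with its second and third entries exchanged.

\paragraph{Tests.} A \emph{test} is a tuple $\tau=(i,x,y,F)$, where $i$ is a voter, $x\ne y$ are alternatives, and $F\subseteq\B$ satisfies:
\begin{enumerate}
\item[(T1)] $F$ contains every ballot that ranks $y$ above $x$;
\item[(T2)] if $Q\in F$, $Q(p)=x$, $Q(q)=y$, and $p<q$, then $H(Q,p,q)\subseteq F$.
\end{enumerate}

\paragraph{Messages.} A message of voter $j$ is either a plain ballot $Q$ or a \emph{$\tau$-challenge} $(Q,\tau)$. In a challenge, $\tau=(i,x,y,F)$ is a test with $i\ne j$, and $Q$ begins $x,y$. In both cases, $Q$ is the \emph{ballot of} the message. A plain ballot $Q$ has the single \emph{reading} $Q$, and a challenge $(Q,\tau)$ has the two readings $Q$ and $Q^*$. For $C\subseteq\B$, let $M(C)$ be the set of the voter's messages all of whose readings lie in $C$.

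\paragraph{Outcomes.} Let $\tau=(i,x,y,F)$. A message \emph{fails} $\tau$ if one of its readings is in $F$. A message \emph{backs} $\tau$ if either
\begin{itemize}
\item it is a $\tau$-challenge, or
\item its ballot ranks $y$ first, and it is not a challenge whose ballot ranks $x$ second.
\end{itemize}
A message profile \emph{triggers} $\tau$ if the message of $i$ fails $\tau$, all the other messages back $\tau$, and at least three of them are $\tau$-challenges. The outcome is then $y$. If no test is triggered, the outcome is $f$ applied to the ballots of the messages. The next lemma shows in particular that this is well defined.

\begin{lemma}\label{lem:one}
Fix the messages of all voters but one. There is at most one test that some message of the remaining voter triggers.
\end{lemma}

\begin{proof}
Suppose that distinct tests $\tau=(i,x,y,F)$ and $\tau'=(i',x',y',F')$ can be triggered. At least two of the fixed messages are $\tau$-challenges. One of them comes from a voter other than $i'$, so it backs $\tau'$ without being a $\tau'$-challenge. Its ballot begins $x,y$, so $x=y'$ and $y\ne x'$. Exchanging the roles of the tests gives $x'=y$, a contradiction.
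\end{proof}

Next we show that the challenges create no harmful exposure.

\begin{lemma}\label{lem:safe}
Let $a$ be a message of voter $j$ with ballot $Q$, let $p<q$, and let $a'\in M(H(Q,p,q))$. Suppose that $a$ is a plain ballot, or that $p=1$ and $q\ge4$. Then there is no $\vec a_{-j}$ with $g(a,\vec a_{-j})=Q(q)$ and $g(a',\vec a_{-j})=Q(p)$.
\end{lemma}

\begin{proof}
Suppose that there is, and let $Q'\in H(Q,p,q)$ be the ballot of $a'$. Since $f$ has no inner manipulation, $a$ or $a'$ triggers a test $\tau=(i,x,y,F)$. By Lemma~\ref{lem:one}, neither triggers any other test. Note that the ballot of a message that backs $\tau$ ranks $y$ above everything outside $\{x,y\}$.

\emph{Case 1: $j=i$.} A message of $j$ triggers $\tau$ exactly when it fails $\tau$. All the other voters back $\tau$, so by no small veto every message of $j$ yields $x$ or $y$. Hence $\{Q(p),Q(q)\}=\{x,y\}$. If $Q(p)=y$, then $a$ fails by (T1) and yields $y\ne Q(q)$. So $Q(p)=x$ and $Q(q)=y$.

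Since $a'$ yields $x$, it does not fail. So it is $a$ that triggers $\tau$, and some reading $R$ of $a$ is in $F$. We have $R(p)=x$, $R(q)=y$, and $H(R,p,q)=H(Q,p,q)$; for $R=Q^*$, this holds because $p=1$ and $q\ge4$. By (T2), $Q'\in F$. So $a'$ fails, a contradiction.

\emph{Case 2: $j\ne i$.} If $a$ triggered $\tau$, it would back $\tau$. The outcome $y$ would then be $Q(1)$, or $Q(2)$ with $a$ a challenge, and neither is $Q(q)$. So $a$ triggers nothing, and $f$ elects $Q(q)$ on the ballots of $(a,\vec a_{-j})$. It follows that $a'$ triggers $\tau$. Hence $Q(p)=y$, the message of $i$ fails $\tau$, and all voters other than $i$ and $j$ back $\tau$.

Suppose that $p=1$. All voters but $i$ rank $y$ above everything outside $\{x,y\}$, so $Q(q)=x$ by no small veto. If $a$ is a challenge, then $q\ge4$, so $Q(2)\ne x$. Thus $a$ backs $\tau$. Since it does not trigger $\tau$, at most two messages in $(a,\vec a_{-j})$ are $\tau$-challenges. Every voter other than $i$ and the senders of those challenges ranks $y$ first. By no small veto, $f$ elects $y$, a contradiction.

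Suppose that $p>1$. Then $Q'(1)=Q(1)\ne y$, so $a'$ must be a $\tau$-challenge, and $Q(1)=x$. Both readings of $a'$ lie in $H(Q,p,q)$, so this set does not fix position 2. Given $p>1$, this forces $p=2$ and $q=m$. So $Q$ begins $x,y$, and by no small veto $f$ elects $x$ or $y$. Neither is $Q(m)$, a contradiction.
\end{proof}

The challenges do create all the exposure that Lemma~\ref{lem:peel} needs.

\begin{lemma}\label{lem:rich}
Let $C$ be a stage and $Q\in C$. Let $(x,y)$ be a required pair of $Q$ or, in a later stage with at least three free positions, a corner pair of $Q$. For each voter $i$, there is a profile of challenges by the other voters against which every message with reading $Q$ yields $y$, and some plain ballot in $C$ yields $x$.
\end{lemma}

\begin{proof}
Let $F_0$ be the set of ballots that rank $y$ above $x$. If $Q\in F_0$, put $F=F_0$. Otherwise $x=Q(p)$ and $y=Q(q)$ with $p<q$, and we put $F=F_0\cup H(Q,p,q)$.

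Condition (T1) is clear, and (T2) needs checking only in the second case. Let $R\in H(Q,p,q)$ have $x$ and $y$ in positions $p'<q'$. We need $H(R,p',q')\subseteq H(Q,p,q)$. This is trivial if $(p,q)=(1,m)$. If $p>1$ and $q<m$, the two sets are equal. If $p=1$ and $q<m$, then $p'=1$ and $q'\le q$, so $[R]_{1,m-q'}\subseteq[Q]_{1,m-q}$. The remaining case is symmetric. So $\tau=(i,x,y,F)$ is a test.

Let all the other voters send $\tau$-challenges. No small veto implies $n\ge7$, as otherwise two groups of at most three voters with different first choices would each have their way. So there are at least three challenges. A message of $i$ that fails $\tau$ yields $y$, and this includes every message with reading $Q$. Any other message triggers nothing, by Lemma~\ref{lem:one}, and yields $x$, which all the other voters rank first.

It remains to find a ballot in $C\setminus F$. In the initial stage, put $x$ first and $y$ last. In a later stage, exchange the entries of $Q$ in two adjacent free positions:
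\begin{itemize}
\item $q$ and $q+1$, for a required pair with $p=1$;
\item $p-1$ and $p$, for a required pair with $q=m$;
\item $q-1$ and $q$, for a corner with $q=m-l$;
\item $p$ and $p+1$, for any other corner.
\end{itemize}
In each case $x$ stays above $y$, and a position fixed by $H(Q,p,q)$ changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We show by induction on $r\le m-2$ that the following hold for every voter $i$ and every type $u$ with ranking $P$.
\begin{enumerate}
\item[(I1)] $C\subseteq S_i^r(u)\subseteq M(C)$, where $C=\B$ if $r=0$, and otherwise $C=[P]_{k,l}$ for some $k,l\ge1$ with $k+l\ge r+1$.
\item[(I2)] If $u$ is steep and $1\le r\le m-3$, then $S_i^r(u)=M([P]_{1,r})$.
\end{enumerate}
For $r=m-2$, (I1) gives $C=\{P\}$. Since a challenge has two readings, $M(C)=\{P\}$ as well. Every voter then sends her sincere ballot, and the outcome is that of $f$.

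Both statements hold for $r=0$. Assume them for some $r\le m-3$. Every challenge $(Q,\tau)$ is still retained by some type of its sender. For $r=0$ this is trivial. For $r\ge1$, positions 2 and 3 are free in $[Q]_{1,r}$, so a steep type with ranking $Q$ retains it by (I2). Thus all the profiles of Lemma~\ref{lem:rich} lie in $S^r_{-i}$.

If $C=\{P\}$, nothing changes. Otherwise $C$ is a stage. Let $E(Q)$ be the set of pairs to which the plain ballot $Q\in C$ is exposed. Lemma~\ref{lem:safe} gives (E1), since $S_i^r(u)\subseteq M(C)$. Lemma~\ref{lem:rich} gives (E2) and (E3), since $C\subseteq S_i^r(u)$. So, among plain ballots, the least regret is $\rho(P)$, and it is attained exactly on the set $C'$ of Lemma~\ref{lem:peel}.

Let $a\in S_i^r(u)$ be a challenge. By Lemmas~\ref{lem:peel}(b) and~\ref{lem:rich}, its regret is at least $\rho(Q)$ for each of its readings $Q$, except possibly when there are two free positions and $Q=P$. In that exceptional case, its other reading already gives it regret above $\rho(P)$. So $a$ has regret at least $\rho(P)$, and strictly more unless $a\in M(C')$. Hence $C'\subseteq S_i^{r+1}(u)\subseteq M(C')$, which is (I1) for $r+1$.

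For (I2), let $u$ be steep and $r+1\le m-3$. Then $C$ is $\B$ or $[P]_{1,r}$, and $C'=[P]_{1,r+1}$. Let $a\in M(C')$ be a challenge with ballot $Q$. It lies in $S_i^r(u)=M(C)$. By (E2), $\rho(P)\ge u(P(1))-u(P(m-r-1))$. Since $u$ is steep, a pair with larger gain must be $(P(1),P(q))=(Q(1),Q(q))$ for some $q\ge m-r\ge4$. For these $q$ we have $C\subseteq H(Q,1,q)$, so Lemma~\ref{lem:safe} shows that $a$ is exposed to none of these pairs. Its regret is therefore at most $\rho(P)$, and it survives.
\end{proof}

\subsection{Sincere Voting and Matching}

\restate{Theorem~\ref{thm:direct}}{Let $f$ be responsive. If $f$ is pairwise monotone, or if $f$ is neutral and has no inner manipulation, then $f$ is truthful in $m-2$ rounds.}

\begin{proof}
Suppose inductively that each type $u$ retains either $\{P_u\}$ or a stage containing $P_u$. Then every profile of the other voters' ballots is still possible. Consider a type that retains a stage $C$, and let $E(Q)$ be the set of pairs to which $Q\in C$ is exposed. We check the hypotheses of Lemma~\ref{lem:peel}.

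If $(x,y)$ is a required pair of $Q$, then we can either move $y$ down one place or move $x$ up one place without leaving $C$. In the first case, responsiveness shows that $Q$ is exposed to $(x,y)$. In the second, apply responsiveness to the new ballot, with the roles of $x$ and $y$ exchanged. This gives (E2).

Suppose that $f$ is pairwise monotone. If $C\subseteq H(Q,p,q)$, or if $(p,q)$ is a corner, then all ballots in $C$ agree with $Q$ before position $p$ and after position $q$. So within $C$, $Q(p)$ cannot overtake anything and $Q(q)$ cannot be overtaken. Hence $(Q(p),Q(q))\notin E(Q)$, which gives (E1) and (E3).

Suppose instead that $f$ is neutral and has no inner manipulation. Then (E1) is immediate. For $Q,Q'\in C$, the permutation of $X$ that takes $Q$ to $Q'$ preserves $C$, so it takes $E(Q)$ to $E(Q')$. This gives (E3).

By Lemma~\ref{lem:peel}, the first round settles two positions and each later round settles at least one more, until only $P_u$ remains. This takes at most $m-2$ rounds.
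\end{proof}

\restate{Proposition~\ref{prop:rules}}{For all sufficiently large $n$, the following rules are responsive and pairwise monotone, and hence truthful in $m-2$ rounds: (a) any given scoring rule with $s_1>\dots>s_m$; (b) the maximin rule; (c) Copeland's rule, if $m\ge5$ and $n$ is odd.}

\begin{proof}
Each rule maximizes a score. The score of $x$ cannot rise unless $x$ overtakes something, and the score of $y$ cannot fall unless $y$ is overtaken. Since ties are broken by a fixed order, the rules are pairwise monotone.

For responsiveness, fix $Q$, $y$, and $x$. Let $z$ be the alternative just below $y$ in $Q$, and let $Q'$ be $Q$ with $y$ and $z$ exchanged. Below, ``favored'' refers to a tie between $x$ and $y$.

(a) Let $R=Q$ if $y$ is favored, and $R=Q'$ otherwise. One other voter casts $R$ with $x$ and $y$ interchanged. If $n$ is odd, three more place $(x,y)$ in positions $(1,2)$, $(2,3)$, and $(3,1)$. Half of the remaining ballots begin $x,y$ and half begin $y,x$. For large $n$, both $x$ and $y$ are ahead of everything else, and they tie if our voter casts $R$. Passing from $Q$ to $Q'$ strictly lowers the score of $y$ relative to that of $x$. So $Q$ elects $y$ and $Q'$ elects $x$.

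For (b) and (c), we prescribe the margins when the voter casts $Q$, as in Section~\ref{sec:prelim}. Casting $Q'$ lowers $\mu(y,z)$ by $2$ and affects no other pair.

(b) Let $e\in\{0,1\}$ be the parity of $n$, and let $K=e+6$. Let $x$, $y$, and $z$ beat every other alternative by $K$.

If $z=x$, let $\mu(y,x)=1$ when $n$ is odd. When $n$ is even, let it be $0$ if $y$ is favored and $2$ if not.

If $z\ne x$, let $\mu(x,z)=K$, $\mu(y,x)=e+2$, and $\mu(z,y)=d$, where $d=e+2$ if $y$ is favored and $d=e$ if not. Then $x$ has score $-e-2$, the score of $y$ falls from $-d$ to $-d-2$, and all other scores are at most $-K$. In every case the winner changes from $y$ to $x$.

(c) Let $\mu(y,z)=1$, so that $Q'$ reverses this contest. If $z=x$, let $x$ and $y$ beat everything else. Otherwise, let $z$ lose to everything.

If $z\ne x$ and $x$ is favored, let $y$ beat everything and let $x$ beat everything but $y$. If $z\ne x$ and $y$ is favored, pick $w\notin\{x,y,z\}$. Let $y$ beat everything but $x$, let $x$ beat everything but $w$, and let $w$ beat only $x$ and $z$. In both cases $x$ has $m-2$ wins, and every alternative other than $x$ and $y$ has at most $m-3$ wins under either ballot. The win that $y$ loses changes the winner from $y$ to $x$.
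\end{proof}

\restate{Proposition~\ref{prop:da}}{With $m$ men, $m$ women, and complete rankings, the men-proposing deferred acceptance algorithm is truthful in $m-1$ rounds for both men and women.}

\begin{proof}
We show inductively that sincere rankings survive, so every profile of the others' rankings remains possible.

For a man, the sincere ranking $P$ is dominant \cite{DF,Roth} and has regret $0$. Suppose that $Q$ first differs from $P$ at position $p$. Pair $P(1),\dots,P(p-1)$ with other men as mutual first choices, and let all remaining women rank him first. He gets $P(p)$ with $P$ and the worse partner $Q(p)$ with $Q$. So only $P$ survives the first round.

For a woman $w$ with type $u$ and ranking $P$, we claim that exactly $[P]_{0,r}$ survives $r$ rounds. Assume this for some $r\le m-2$, and let $Q\in[P]_{0,r}$. Write $t=P(1)$ and $z=Q(m-r)$.

If $Q$ gives her $z$ or a man that $Q$ ranks lower, then all her proposals come from $Q(m-r),\dots,Q(m)$. Every ranking in $[P]_{0,r}$ orders these men in the same way, and so gives her the same partner. No exposure arises in this case.

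Now let $y\ne t$ be above $z$ in $Q$. We show that $Q$ is exposed to $(t,y)$, pairing all agents not mentioned as mutual first choices. If $z=t$, let $y$ and $t$ both rank $w$ first and a woman $w'$ second. Then $Q$ gives her $y$ and $P$ gives her $t$. If $z\ne t$, let the lists of $y$, $z$, and $t$ begin $(w,w')$, $(w,w'')$, and $(w',w)$, and let $w'$ rank $y$ first. With $Q$, she rejects $z$ and keeps $y$. With a ranking in $[P]_{0,r}$ that begins $t,z,y$, she rejects $y$, who displaces $t$ at $w'$, and $t$ then proposes to her.

So the regret of $Q$ is $u(t)-u(P(m-r-1))$ if $z=P(m-r)$, and the larger amount $u(t)-u(P(m-r))$ otherwise. The survivors are $[P]_{0,r+1}$, and $[P]_{0,m-1}=\{P\}$.
\end{proof}

\end{document}
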